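\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\UU{\mathcal{U}}
\def\PP{\mathcal{P}}
\def\uu{\mathbf{u}}
\def\Sin{s_{\mathrm{in}}}
\def\mumax{\mu_{\max}}
\def\rhomax{\rho_{\max}}
\def\phimax{\varphi_{\max}}
\def\psimax{\psi_{\max}}
\def\qmin{q_{\min}}

\title{A short proof of log-concavity of steady-state productivity in a Monod--Droop algal-bacterial consortium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the static optimization of the Monod--Droop algal-bacterial consortium of Asswad, Djema, Bernard, Gouz\'e and Cinquemani. For positive parameters and a fixed glucose feed concentration, they proved that algal productivity at the coexistence equilibrium is strictly log-concave in each of two constant controls, bacterial resource allocation and dilution rate. We give a proof of a few lines, based on one factorization and on the convexity of $x^2/y$. It computes no derivative and treats both controls at once. It therefore also yields convexity of the coexistence region and strict joint log-concavity on that region; convexity and joint log-concavity have been reported in later work by Asswad et al. We deduce that the static optimum exists and is unique.
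\end{abstract}

\section{Introduction}\label{intro}

Microalgae are a source of many compounds of industrial interest \cite{rizwan}. When a strain needs a vitamin to grow, one may culture it with bacteria that secrete this vitamin, a division of labor typical of engineered consortia \cite{rapp}. Operating such a culture involves a tradeoff, since the settings that favor production must also keep both species in the reactor (see \cite{mauri,martinez} for tradeoffs in bacterial consortia).

Asswad, Djema, Bernard, Gouz\'e and Cinquemani \cite{source} modeled an algal-bacterial culture with two controls: the fraction $\alpha$ of bacterial resources spent on vitamin synthesis, and the dilution rate $d$. Their Static Optimal Control Problem (SOCP) asks for the constant controls that maximize algal productivity at equilibrium. Their main structural result \cite[Prop.~4]{source} is that this productivity is strictly log-biconcave, that is, strictly log-concave in each control separately, on the set where the species coexist. It is proved through one lemma per control. (The remaining two propositions of \cite{source} are direct applications of Pontryagin's principle to a dynamic problem. They are independent of this result and are not treated here.) According to \cite[Sec.~IV]{multi}, an extended version \cite{journal} shows in addition that the coexistence set is convex and that productivity is jointly log-concave, and uniqueness of the optimum is stated in \cite{multi}. We claim no priority for these statements.

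In this paper, we obtain the original and the strengthened result from a single short argument. We write productivity as a yield times a glucose flux. The yield is a product of two affine functions, and the flux is a linear function minus two terms of the form $x^2/y$. Convexity of $x^2/y$ for $y>0$ is classical \cite[Sec.~3.1.5]{boyd}. The related tools of perspective functions and hyperbolic constraints were applied to bioreactors by Taylor and Rapaport \cite{gradostat}, who use them to relax growth constraints in the concentration variables (see also \cite{taylor}). Our contribution is to exhibit this structure in the control variables of the consortium.

Section~\ref{model} recalls the model and computes its coexistence equilibrium, so that no result of \cite{source} is assumed. Section~\ref{pb} states the problem, and Section~\ref{socp} contains the proofs. We compare with earlier arguments in Section~\ref{comparison} and conclude in Section~\ref{conclusion}.

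\section{Consortium model and steady states}\label{model}

The model of \cite{source} tracks the nonnegative concentrations $s$ of glucose, $e$ of bacteria, $v$ of vitamin and $c$ of algae, together with the algal vitamin quota $q\geq\qmin$:
\begin{align}
\dot s&=-\tfrac1\gamma\varphi(s)e+d(\Sin-s),\label{ds}\\
\dot e&=(1-\alpha)\varphi(s)e-de,\label{de}\\
\dot v&=\alpha\beta\varphi(s)e-\rho(v)c-dv,\label{dv}\\
\dot q&=\rho(v)-\mu(q)q,\label{dq}\\
\dot c&=\mu(q)c-dc.\label{dc}
\end{align}
The rates follow the Monod and Droop laws
\begin{gather*}
\varphi(s)=\frac{\phimax s}{k_s+s},\qquad
\rho(v)=\frac{\rhomax v}{k_v+v},\\
\mu(q)=\mumax\Big(1-\frac{\qmin}{q}\Big).
\end{gather*}
Throughout, the parameters, including the feed concentration $\Sin$, are arbitrary fixed positive numbers. The control $\uu=(\alpha,d)$ is constant, with $0<\alpha<1$ and $d>0$. As in \cite{source}, we set
\[
\psimax=\frac{\mumax\rhomax}{\rhomax+\qmin\mumax},\quad
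k_c=\frac{k_v\qmin\mumax}{\rhomax+\qmin\mumax},
\]
so that $\psimax<\mumax$.

At an equilibrium with $e,c>0$, equations \eqref{de}, \eqref{dc} and \eqref{dq} read $\varphi(s)=d/(1-\alpha)$, $\mu(q)=d$ and $\rho(v)=dq$. Their solution is
\begin{equation}\label{eq}
\begin{gathered}
s^*=\frac{k_sd}{\phimax(1-\alpha)-d},\qquad
q^*=\frac{\qmin\mumax}{\mumax-d},\\
v^*=\frac{k_cd}{\psimax-d}.
\end{gathered}
\end{equation}
It exists in the state space exactly when $\uu$ belongs to the bounded open convex polygon
\[
\PP=\{\alpha>0,\ 0<d<\psimax,\ d<\phimax(1-\alpha)\}.
\]
Equations \eqref{ds} and \eqref{dv} then give $e^*=(1-\alpha)\gamma(\Sin-s^*)$ and
\begin{equation}\label{cstar}
c^*=\frac{\alpha\beta\gamma}{q^*}
\Big(\Sin-s^*-\frac{v^*}{\alpha\beta\gamma}\Big).
\end{equation}
Since $c^*>0$ forces $e^*>0$, the set of controls admitting a coexistence equilibrium is
\[
\UU=\{\uu\in\PP:\ c^*(\uu)>0\}.
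\]
In \cite{source}, the increasing function $d\mapsto s^*+v^*/(\alpha\beta\gamma)$ is denoted $\psi_\alpha^{-1}$, and the same set is described by $0<\alpha<1$, $0<d<\psi_\alpha(\Sin)$.

\section{Static Optimal Control Problem}\label{pb}

Algae leave the reactor at the rate $d\cdot c$ per unit volume. The problem studied in \cite[Sec.~IV]{source} is thus
\begin{equation}\tag{SOCP}
\max_{\uu\in\UU}f_0^*(\uu),\qquad f_0^*(\alpha,d)=d\cdot c^*(\alpha,d).
\end{equation}
A planar set is \emph{biconvex} if its horizontal and vertical sections are intervals \cite{gorski}. A positive function on such a set is \emph{strictly log-biconcave} if its logarithm is strictly concave on each section. The result to be proved, \cite[Prop.~4]{source}, is that $f_0^*$ has this property on $\UU$.

\section{Analysis and solution of the SOCP}\label{socp}

\subsection{Convexity properties}

We use the following standard fact.

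\begin{remark}\label{qol}
On a convex set, let $a\geq0$ be convex and $b>0$ be affine. Then $a^2/b$ is convex. Indeed, $(a-tb)^2\geq0$, with equality at $t=a/b$, so $a^2/b=\max_{t\geq0}\,(2ta-t^2b)$ is a maximum of convex functions.
\end{remark}

\begin{theorem}\label{main}
For all positive parameter values in \eqref{ds}--\eqref{dc}, the set $\UU$ is convex and $\ln f_0^*$ is strictly concave on $\UU$, jointly in $(\alpha,d)$. In particular, $f_0^*$ is strictly log-biconcave on $\UU$.
\end{theorem}

\begin{proof}
Multiply \eqref{cstar} by $d$, placing this factor inside the parentheses. By \eqref{eq}, we have on $\PP$
\begin{equation}\label{factor}
d\cdot c^*=\frac{\beta\gamma}{\qmin\mumax}\,\alpha\,(\mumax-d)\,g(\alpha,d),
\end{equation}
where, with $r(d)=d/\sqrt{\psimax-d}$,
\begin{equation}\label{g}
g=\Sin d-k_s\,\frac{d^2}{\phimax(1-\alpha)-d}
-\frac{k_c}{\beta\gamma}\,\frac{r(d)^2}{\alpha}.
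\end{equation}
The positive function $r$ is convex, as it equals $\psimax z^{-1/2}-z^{1/2}$ with $z=\psimax-d$. By Remark~\ref{qol}, both subtracted terms in \eqref{g} are convex, so $g$ is concave on $\PP$. Hence $\UU=\{\uu\in\PP:g>0\}$ is convex, and $\ln g$ is concave on it. Finally,
\[
\ln f_0^*=\text{const}+\big[\ln\alpha+\ln(\mumax-d)\big]+\ln g,
\]
and the bracket is strictly concave in $(\alpha,d)$, because each of its terms is strictly concave in its own variable.
\end{proof}

\begin{remark}\label{extra}
The proof in \cite{source} shows along the way that $f_0^*$ itself is strictly concave in $\alpha$. This too can be read from \eqref{factor}--\eqref{g}. For fixed $d$ and $m=1-d/\phimax$, the function $\alpha g$ is affine in $\alpha$ minus a positive multiple of $\alpha/(m-\alpha)=m/(m-\alpha)-1$, which is strictly convex on $(0,m)$.
\end{remark}

\begin{remark}\label{cube}
The geometric mean is concave and increasing in each of its positive arguments \cite[Sec.~3.1.5]{boyd}. Applied to the three concave factors $\alpha$, $\mumax-d$ and $g$ in \eqref{factor}, this shows that $(f_0^*)^{1/3}$ is concave on $\UU$, a property stronger than log-concavity.
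\end{remark}

\subsection{SOCP solution}

Since $\UU$ is open, log-concavity alone does not provide a maximizer, as the function $\alpha d$ on $(0,1)^2$ shows. We therefore check existence directly.

\begin{proposition}\label{unique}
For all positive parameter values, the SOCP has exactly one solution. It is the only stationary point of $f_0^*$ in $\UU$.
\end{proposition}

\begin{proof}
For fixed $\alpha$, both $s^*$ and $v^*$ tend to $0$ with $d$, so $\UU$ is nonempty. By \eqref{cstar}, we have on $\UU$
\[
0<f_0^*\leq\frac{\beta\gamma\Sin}{\qmin}\,\alpha d,\qquad
s^*<\Sin,\qquad v^*<\beta\gamma\Sin.
\]
As $\UU$ is bounded, some maximizing sequence converges to a point $\bar\uu=(\bar\alpha,\bar d)$ in the closure of $\PP$. The first bound gives $\bar\alpha,\bar d>0$. The numerators of $s^*$ and $v^*$ in \eqref{eq} then have positive limits, and by the other two bounds so do their denominators. Thus $\bar\uu\in\PP$. By continuity, $\bar d\,c^*(\bar\uu)=\sup_\UU f_0^*>0$, so $\bar\uu$ lies in $\UU$ and is a maximizer.

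By Theorem~\ref{main}, $\ln f_0^*$ is a smooth strictly concave function on an open convex set. It therefore has at most one maximizer, and its stationary points are exactly its maximizers.
\end{proof}

In particular, a point of $\UU$ that cannot be improved by changing either control alone is the global optimum. This supports the coordinatewise search used in \cite{source}, which returns $\bar\uu\approx(0.8251,0.4409)$ for the parameters given there. At that point \eqref{g} gives $g\approx0.1926$, and \eqref{factor} gives $f_0^*\approx0.3308~\mathrm{g\,L^{-1}\,day^{-1}}$, in agreement with the reported value.

\section{Comparison with earlier proofs}\label{comparison}

The proof in \cite{source} uses two expressions for $f_0^*$, one for each control. For $\alpha$, it tracks monotonicity and convexity through a composition and then signs the second derivative of a product. For $d$, it splits $f_0^*$ into a parabola and the factor $\Sin-\psi_\alpha^{-1}(d)$. The two lemmas are then assembled. The proof of Theorem~\ref{main} replaces these steps by one expression and one inequality, $(a-tb)^2\geq0$. The shape of the domain needs no separate study, since the same function $g$ defines it.

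What makes this possible is the position of the factor $d$. The function $\Sin-\psi_\alpha^{-1}(d)$ need not be jointly concave: its Hessian was found numerically to be indefinite in the proof of \cite[Prop.~9]{multi}. Its product with $d$ is $g$, which is always concave. This product is also the natural quantity biologically. In
\[
g=d\,\Sin-d\,s^*-\frac{d\,v^*}{\alpha\beta\gamma},
\]
the three terms are the glucose supplied, the glucose washed out, and the glucose consumed for vitamin that is washed out. The remaining factor $\alpha\beta\gamma/q^*$ converts this net flux into algal biomass.

We know the results of \cite{journal} only through their description in \cite{multi}, which gives no proof. The step-by-step comparison above is therefore with \cite{source} alone, and we cannot exclude an overlap with the argument of \cite{journal}.

\section{Conclusions}\label{conclusion}

In the Monod--Droop consortium of \cite{source} with a fixed feed concentration, the net glucose flux at coexistence is a concave function of the two constant controls. Strict log-biconcavity of productivity follows at once from this fact, and so do its joint version and the convexity of the coexistence region. Together with a compactness argument, this shows that the static problem has a single solution for every choice of positive parameters.

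\end{document}
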